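# Nearly tight complexity bounds for affinely constrained convex optimization under primal metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex $L$-smooth function subject to $Mx=b$, where $\|M\|\le S$. We assume only that $\kappa$ times the norm of the gradient of the Lagrangian globally bounds the distance to the unique *primal* solution. For $S\kappa\ge30$, $L\kappa\ge10^6$ and small $\varepsilon$, every deterministic method needs, in the worst case over problems in $\ell^2$,
$$\Omega\Big(S\kappa\,\frac{\log L\kappa}{\log\log L\kappa}\,\log\frac1\varepsilon\Big)$$
products with $M$ and $M^\top$. This holds even for a quadratic objective known in advance. Hence no linear rate depends on $S\kappa$ alone, in contrast with the case where the multiplier error is controlled too. A method of multipliers attains the bound up to the factor $\log\log L\kappa$.

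## 1 Introduction

### 1.1 Context, motivation, objectives, and contributions

Large optimization problems are often accessible only through gradients and matrix-vector products, so algorithms are compared by how many of these they use. We study this count for
$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad Mx=b, \tag{1.1}$$
where $f$ is convex and $L$-smooth and $\|M\|\le S$. The Lagrangian is $\mathcal L(x,y)=f(x)+\langle y,Mx-b\rangle$.

The work [Report] asks for the best linear rate when $\nabla\mathcal L$ is metrically subregular with constant $\kappa$. Its lower bound measures the error in $x$ alone, whereas its constant controls the pair $(x,y)$. The multiplier is an auxiliary variable, and it can be much worse conditioned than $x$. We therefore keep only the primal half of the assumption and ask:

> *If the gradient of the Lagrangian controls only the primal error, can the primal solution still be computed at the same linear rate?*

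When the pair is controlled and access to $f$ is free, $O(S\kappa)$ matrix products per digit of accuracy suffice, whatever $L$ is (Section 2.3). We show that this fails under the primal assumption.

**Main contribution.** For $S\kappa\ge30$, $L\kappa\ge10^6$ and $\varepsilon\le(2\log L\kappa)^{-18}$, the worst-case number $\mathcal C(\varepsilon)$ of matrix products needed by deterministic methods in $\ell^2$ satisfies
$$c_1\,S\kappa\,\frac{\log L\kappa}{\log\log L\kappa}\,\log\frac1\varepsilon\;\le\;\mathcal C(\varepsilon)\;\le\;c_2\,S\kappa\,\log(L\kappa)\,\log\frac1\varepsilon, \tag{1.2}$$
with absolute constants $c_1,c_2>0$. The main result is the lower bound (Theorem 2): the extra factor is paid again for every digit. Its proof replaces the usual count of nonzero coordinates by a determinant identity. The upper bound is Theorem 1. We do not close the gap $\log\log L\kappa$. With no bound on $L$, the dependence on the accuracy becomes $\log^2(1/\varepsilon)$, up to a factor $\log\log(1/\varepsilon)$ (Corollary 1).

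Section 1.2 fixes the oracle model. Section 2 defines the problem class and reviews earlier work. Sections 3 and 4 prove the upper and the lower bound.

### 1.2 Preliminaries

The spaces $\mathcal X,\mathcal Y$ are real Hilbert spaces, $A^\top$ is the adjoint of $A$, and $\log$ is the natural logarithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 1 (Oracle).** A *matrix call* at $(x,y)$ returns $(Mx,M^\top y)$. A *gradient call* at $x$ returns $\nabla f(x)$. A deterministic method knows $b$ and the class parameters. Its queries and its output are arbitrary functions of the earlier answers.

No linear span assumption is made. We use the following result on accelerated gradient sliding.

**Proposition 1** ([Lan and Ouyang 2016, Corollary 2.1]). *Let $\psi_1,\psi_2$ be convex with Lipschitz gradients of constants $L_1,L_2$, and let $\hat x$ minimize $\phi=\psi_1+\psi_2$. Given $x_0$ and $\tau>0$, one can compute $x$ with $\phi(x)-\phi(\hat x)\le\tau\|x_0-\hat x\|^2$ using $O(1+\sqrt{L_i/\tau})$ gradients of $\psi_i$, for $i=1,2$.*

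If $\psi_1$ is only closed, proper and convex, FISTA gives the same guarantee with $O(1+\sqrt{L_2/\tau})$ gradients of $\psi_2$ and proximal steps on $\psi_1$ [Beck and Teboulle 2009, Theorem 4.4]. Both proofs apply unchanged in Hilbert spaces.

## 2 Problem formulation and related work

### 2.1 Primal metric subregularity

We have $\nabla\mathcal L(x,y)=(\nabla f(x)+M^\top y,\;Mx-b)$, and its zeros are the KKT pairs. Global metric subregularity means
$$\operatorname{dist}\big((x,y),(\nabla\mathcal L)^{-1}(0)\big)\le\kappa\|\nabla\mathcal L(x,y)\|\qquad\text{for all }(x,y). \tag{2.1}$$

**Definition 2.** Problem (1.1) is *primally subregular* with constant $\kappa$ if it has a KKT pair $(x^*,y^*)$ and
$$\|x-x^*\|\le\kappa\|\nabla\mathcal L(x,y)\|\qquad\text{for all }(x,y). \tag{2.2}$$

Then $x^*$ is unique, and the multipliers form the set $\mathcal Y^*=y^*+\ker M^\top$. The two constants can be far apart, however the constraint is scaled.

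**Example 1.** Let $L\kappa,S\kappa\ge1$. Take $f(x)=x_1^2/(2\kappa)+Lx_2^2/2$ on $\mathbb R^3$, with $Mx=(x_2/\kappa,Sx_3)$ and $b=0$. Then (2.2) holds. Replace $M$ by $tM$, and test (2.1) at $x=(1,0,0)$, $y=0$ and at $x=(0,1,0)$, $y=(-L\kappa/t,0)$. Its constant is at least $\max\{\kappa,L\kappa^2/t^2\}$. The product of this constant with $\|tM\|$ is thus at least $S\kappa\sqrt{L\kappa}$ for every $t>0$.

### 2.2 Problem formulation

**Problem 1.** The class $\mathcal F(L,S,\kappa)$ consists of the problems (1.1) with $f$ convex and $L$-smooth and $\|M\|\le S$ that satisfy (2.2). Put
$$R=\max\{\|x^*\|,\ \|\nabla f(x^*)\|/L\}.$$
An *$\varepsilon$-solution* is a point $x$ with $\|x-x^*\|\le\varepsilon R$. We write $\mathcal C(\varepsilon)$ for the least number of matrix calls with which a deterministic method finds one on the whole class, when $\mathcal X=\mathcal Y=\ell^2$.

The second term in $R$ accounts for the size of the multiplier, by the next lemma.

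**Lemma 1.** *On $\mathcal F(L,S,\kappa)$, we have $\operatorname{dist}(y,\mathcal Y^*)\le\kappa\|M^\top(y-y^*)\|$ for all $y$.*

*Proof.* Let $v\in\operatorname{ran}M$. On the affine set $\{Mx=b+v\}$, convexity gives $f\ge f(x^*)-\langle y^*,v\rangle$. Gradient descent within this set therefore finds points where the component of $\nabla f$ in $\ker M$ is arbitrarily small. Since $(\ker M)^\perp$ is the closure of $\operatorname{ran}M^\top$, (2.2) gives $\|x-x^*\|\le\kappa\|v\|+o(1)$ at these points.

For $z=y-y^*$, the identity $\langle z,v\rangle=\langle M^\top z,x-x^*\rangle$ now gives $\langle z,v\rangle\le\kappa\|M^\top z\|\|v\|$. Take the supremum over unit vectors $v\in\operatorname{ran}M$. ∎

### 2.3 Primal-dual algorithms

Under (2.1), restarted primal-dual methods converge linearly. See [Applegate et al. 2023], [Fercoq 2023] and [Lu and Yang 2024] for this and related conditions. For instance, suppose proximal steps on $f$ are free. After $k$ Halpern steps on the primal-dual hybrid gradient operator, $\|\nabla\mathcal L\|$ is $O(S/k)$ times the initial distance, by [Lieder 2021]. Restarting every $O(S\kappa)$ steps gives $O(S\kappa)$ matrix calls per digit. On Problem 1 this guarantee can be as large as $S\kappa\sqrt{L\kappa}$, by Example 1.

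One-sided conditions have also been studied. A dual growth condition governs the augmented Lagrangian method in [Cui, Sun, and Toh 2019], and [Li and Li 2026] relate separate primal and dual error bounds to subregularity of the KKT map. Closest in spirit to our upper bound is [Cole et al. 2023]. Their first-order method for linear programs is polynomial in the dimension and in a proximity constant of the matrix, and polylogarithmic in the other data.

### 2.4 Lower complexity bounds literature

Linear equations need on the order of $S\kappa\log(1/\varepsilon)$ products [Nemirovsky 1992; Dereziński, Epperly, and Meyer 2026]. The bidiagonal instance of [Report, Theorem 6] is of this kind. Sublinear bounds for (1.1) are proved in [Ouyang and Xu 2021].

For $\mu$-strongly convex $f$, [Salim et al. 2022] find the optimal count $(S/\sigma)\sqrt{L/\mu}\,\log(1/\varepsilon)$, where $\sigma$ is the least positive singular value of $M$. None of these bounds is stated under (2.2), and we know of no earlier one that separates (2.2) from (2.1).

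## 3 Linear upper bound of a method of multipliers

We combine the proximal method of multipliers [Rockafellar 1976] with a geometrically decreasing regularization about a fixed center, as in [Allen-Zhu and Hazan 2016]. The penalty decreases at the same rate.

### 3.1 One sweep

Put $\omega=10\kappa$. A *sweep* of length $K$ starts from $(x_0,y_0)$. For $k=1,\dots,K$, set $\lambda_k=2^{K-k}/\omega$ and
$$\phi_k(x)=\mathcal L(x,y_{k-1})+\frac{\lambda_k}{2}\big(\|x-x_0\|^2+\omega^2\|Mx-b\|^2\big),\qquad \hat x_k=\operatorname{argmin}\phi_k .$$
Compute $x_k$ and $y_k$ such that
$$\phi_k(x_k)-\phi_k(\hat x_k)\le\frac{\lambda_k}{128}\|x_{k-1}-\hat x_k\|^2,\qquad y_k=y_{k-1}+\lambda_k\omega^2(Mx_k-b). \tag{3.1}$$

**Lemma 2.** *Let $f$ be closed, proper and convex, and let (2.2) hold for every subgradient of $f$. If $\|x_0-x^*\|\le D$ and $\operatorname{dist}(y_0,\mathcal Y^*)\le2^{K-1}D$, then $\|x_K-x^*\|\le D/2$. If $f$ is $L$-smooth, then also $\operatorname{dist}(y_K,\mathcal Y^*)\le(1+L\kappa)D/2$.*

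*Proof.* Translate so that $x_0=0$, and let $y^*$ be the multiplier nearest to $y_0$. Define
$$w_k=\omega(M\hat x_k-b),\qquad e_k=\omega M(x_k-\hat x_k),\qquad \hat y_k=y_{k-1}+\lambda_k\omega w_k,$$
and $E_k=\|x_k-\hat x_k\|^2+\|e_k\|^2$. Optimality of $\hat x_k$ gives
$$-\lambda_k\hat x_k-M^\top\hat y_k\in\partial f(\hat x_k). \tag{3.2}$$
Since $\phi_k(x_k)-\phi_k(\hat x_k)\ge\lambda_kE_k/2$, condition (3.1) gives $64E_k\le\|x_{k-1}-\hat x_k\|^2$.

We claim that
$$\Psi_k=\|w_k\|^2-\|\hat x_k\|^2+64E_k$$
is nonincreasing. For $k\ge2$, write $\Delta x=\hat x_k-\hat x_{k-1}$ and $\Delta w=w_k-w_{k-1}$. We have $\hat y_k-\hat y_{k-1}=\lambda_k\omega(w_k+2e_{k-1})$, so (3.2) and monotonicity of $\partial f$ give
$$\langle w_k+2e_{k-1},\Delta w\rangle\le\langle2\hat x_{k-1}-\hat x_k,\Delta x\rangle .$$
Double this inequality and use $\|\Delta w\|^2+4\langle e_{k-1},\Delta w\rangle\ge-4E_{k-1}$. The result is
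$$\|w_k\|^2-\|w_{k-1}\|^2-4E_{k-1}\le\|\hat x_k\|^2-\|\hat x_{k-1}\|^2-3\|\Delta x\|^2 .$$
Adding $64E_k\le2E_{k-1}+2\|\Delta x\|^2$ proves the claim.

Monotonicity between $\hat x_1$ and $x^*$ gives
$$\|\hat x_1\|^2+\|w_1\|^2\le\langle\hat x_1,x^*\rangle+2^{1-K}\langle w_1,y^*-y_0\rangle .$$
By Cauchy–Schwarz, the left side is at most $2D^2$. As $64E_1\le\|\hat x_1\|^2$, we obtain $\Psi_K\le\Psi_1\le2D^2$.

By (3.2), the residual at $(\hat x_K,\hat y_K)$ is $(-\hat x_K,w_K)/\omega$. For $d=\|\hat x_K-x^*\|$, (2.2) therefore gives
$$100d^2\le\|\hat x_K\|^2+\|w_K\|^2\le2D^2+2\|\hat x_K\|^2\le6D^2+4d^2 .$$
Thus $d\le D/4$ and $\|\hat x_K\|\le5D/4$. Then $64E_K\le2D^2+\|\hat x_K\|^2\le4D^2$, so $\sqrt{E_K}\le D/4$ and $\|x_K-x^*\|\le D/2$.

In the smooth case, (3.2) and Lemma 1 give
$$\operatorname{dist}(\hat y_K,\mathcal Y^*)\le\kappa\big(\|\hat x_K\|/\omega+Ld\big)\le D/8+L\kappa D/4 .$$
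Finally, $\|y_K-\hat y_K\|=\|e_K\|\le D/4$. ∎

### 3.2 Linear convergence

**Theorem 1 (Upper bound).** *Let $S\kappa\ge1$ and $\varepsilon\le1/2$. A deterministic method finds an $\varepsilon$-solution on $\mathcal F(L,S,\kappa)$ with*
$$O\big(S\kappa\log(2+L\kappa)\log\tfrac1\varepsilon\big)\text{ matrix calls}\quad\text{and}\quad O\big(\sqrt{1+L\kappa}\,\log\tfrac1\varepsilon\big)\text{ gradient calls.}$$

*Proof.* Take $K=1+\lceil\log_2(1+L\kappa)\rceil$. Run $\lceil\log_2(1/\varepsilon)\rceil$ sweeps, the first from $(0,0)$ and each later one from the previous output. By Lemma 1, $\operatorname{dist}(0,\mathcal Y^*)\le L\kappa R$. Lemma 2 therefore applies successively with $D=R,R/2,\dots$

To achieve (3.1), apply Proposition 1 to $f$ and $\phi_k-f$. The latter is $\lambda_k(1+\omega^2S^2)$-smooth, and its gradient costs two matrix calls. Step $k$ thus costs $O(S\kappa)$ matrix calls and $O(1+\sqrt{L/\lambda_k})$ gradient calls. Over a sweep, these sum to $O(KS\kappa)$ and $O(K+\sqrt{L\kappa})$. ∎

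## 4 Lower bound analysis

We build a quadratic problem with $J$ levels of widely separated curvature, as in layered least squares [Vavasis and Ye 1996]. Lemmas 3–5 give its constants and its solution. Lemmas 6 and 7 describe what a method can learn about it. Lemmas 8 and 9 show that progress on the different levels draws on one common budget, which grows by $O(1/(S\kappa))$ per call.

### 4.1 Problem with difficult constraints

Fix an integer $J\ge2$ and $\delta\in(0,1/2]$. For $1\le j\le J$, put
$$\theta=1-\delta,\qquad \eta=\frac1{8J},\qquad \mu_j=\delta\,\eta^{-4(j-1)},$$
$$\alpha_j=\mu_j-\eta^2\sum_{i=1}^j\mu_i,\qquad \frac1{\beta_j}=\frac1{\mu_j}-\eta^2\sum_{i=j}^J\frac1{\mu_i}.$$
The sums are geometric and $\eta\le1/16$, so $0.99\mu_j\le\alpha_j\le\mu_j\le\beta_j\le1.01\mu_j$.

Let
$$\mathcal P=\mathcal P_0\oplus\dots\oplus\mathcal P_J,\qquad \mathcal Q=\mathcal Q_1\oplus\dots\oplus\mathcal Q_{J+1},$$
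where each summand, called a *level*, is a copy of $\ell^2$. Write $P_j,Q_j$ for the orthogonal projections onto the levels, and set $P_{\le j}=\sum_{i\le j}P_i$ and $Q_{\ge j}=\sum_{i\ge j}Q_i$. Let $\bar P=I-P_0$ and $\bar Q=I-Q_{J+1}$, with ranges $\bar{\mathcal P}$ and $\bar{\mathcal Q}$. On these ranges, the operators $\alpha,\beta,\mu$ multiply level $j$ by $\alpha_j,\beta_j,\mu_j$.

Choose:

- isometries $T_j:P_{\le j}\mathcal P\to\mathcal Q_j$ and $T'_j:Q_{\ge j}\mathcal Q\to\mathcal P_j$ for $1\le j\le J$, such that $\mathcal E'_j=\mathcal Q_j\ominus\operatorname{ran}T_j$ and $\mathcal E_j=\mathcal P_j\ominus\operatorname{ran}T'_j$ are infinite-dimensional;
- unitary maps $W:\mathcal P_0\to\mathcal P$ and $W':\mathcal Q_{J+1}\to\mathcal Q$;
- a unit vector $c\in\mathcal E'_J$.

With $\Gamma=P_0+\sqrt{1-\theta^2}\,\bar P$ and $\Gamma'=Q_{J+1}+\sqrt{1-\theta^2}\,\bar Q$, define
$$G=\eta\sum_{j=1}^JT_jP_{\le j}:\mathcal P\to\bar{\mathcal Q},\qquad B=\Gamma W-\theta I:\mathcal P_0\to\mathcal P,$$
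$$G'=\eta\sum_{j=1}^JT'_jQ_{\ge j}:\mathcal Q\to\bar{\mathcal P},\qquad B'=\Gamma'W'-\theta I:\mathcal Q_{J+1}\to\mathcal Q .$$
The summands have orthogonal ranges, so $\|G\|,\|G'\|\le\eta\sqrt J\le1/8$. Primed objects mirror unprimed ones, with the order of the levels reversed.

The variable is $x=(u,p,r,s)\in\mathcal X=\bar{\mathcal Q}\times\mathcal P\times\bar{\mathcal P}\times\mathcal Q_{J+1}$, and $\mathcal Y=\mathcal P_0\times\mathcal Q\times\bar{\mathcal P}$. Both spaces are copies of $\ell^2$. We take $b=0$ and
$$\begin{aligned} f(x)&=\tfrac12\langle u,\alpha u\rangle+\tfrac12\langle r-\bar Pp,\ \beta(r-\bar Pp)\rangle-\mu_J\langle c,u\rangle,\\ Mx&=\big(B^\top(p-G^\top u),\ \ B's-\delta u,\ \ G'B's-\delta r\big). \end{aligned}\tag{4.1}$$

### 4.2 Characterization of the operator $B$

On each sequence $W^\top\xi,(W^\top)^2\xi,\dots$ with $\xi\in\bar{\mathcal P}$, the operator $B$ is bidiagonal. Apart from its first entry and a scalar factor, it is the infinite version of the matrix in [Report, (4.4)].

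**Lemma 3.** *Let $\Sigma=P_0W$. For $y\in\mathcal P_0$,*
$$P_0By=(\Sigma-\theta I)y,\qquad \|By\|=\|(I-\theta\Sigma)y\|. \tag{4.2}$$
*The operator $B$ is invertible, with $\|B\|\le2$ and $\|B^{-1}\|\le1/\delta$. The mirror statements hold for $B'$.*

*Proof.* The first identity is the definition of $B$. Since $W$ is unitary,
$$\|By\|^2=\|\Sigma y-\theta y\|^2+(1-\theta^2)\big(\|y\|^2-\|\Sigma y\|^2\big)=\|y-\theta\Sigma y\|^2 .$$
As $\|\Sigma\|\le1$, this gives $\delta\|y\|\le\|By\|\le2\|y\|$, so the range of $B$ is closed.

If $B^\top\zeta=W^\top\Gamma\zeta-\theta P_0\zeta$ vanishes, then $\|\Gamma\zeta\|=\theta\|P_0\zeta\|\le\theta\|\Gamma\zeta\|$, and so $\zeta=0$. Hence the range is also dense. ∎

### 4.3 The constant of primal subregularity

**Lemma 4.** *Problem (4.1) belongs to $\mathcal F(3\mu_J,\,3,\,5/\delta)$.*

*Proof.* The Hessian of $f$ is positive semidefinite with norm at most $2\beta_J\le3\mu_J$. Bounding the three components of $Mx$ separately gives
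$$\|M\|^2\le4\big(1+\tfrac1{64}\big)+\big(4+\tfrac14\big)+\big(\tfrac1{16}+\tfrac14\big)<9 .$$

By Lemma 3, $\ker M$ consists of the points
$$\Phi u=(u,\ G^\top u,\ G'u,\ \delta B'^{-1}u),\qquad u\in\bar{\mathcal Q},$$
and $\|\Phi\|\le3/2$. Let $U=G'-\bar PG^\top$ on $\bar{\mathcal Q}$, so that $\|U\|\le1/4$. Then
$$f(\Phi u)=\tfrac12\langle u,\alpha u\rangle+\tfrac12\langle Uu,\beta Uu\rangle-\mu_J\langle c,u\rangle. \tag{4.3}$$
This function is strongly convex, so the problem has a unique solution $x^*=\Phi u^*$.

For $v=(v_1,v_2,v_3)\in\mathcal Y$, the point
$$x_v=\big(0,\ (B^\top)^{-1}v_1,\ (G'v_2-v_3)/\delta,\ B'^{-1}v_2\big)$$
satisfies $Mx_v=v$. Thus $M$ is onto, and a multiplier exists. Let $e$ be the value of $r-\bar Pp$ at $x_v$. Both $\|x_v\|$ and $\|e\|$ are at most $3\|v\|/(2\delta)$.

Now let $(g,v)=\nabla\mathcal L(x,y)$, and write $x-x^*=\Phi u+x_v$. Since $\Phi^\top M^\top=0$ and $\Phi^\top\nabla f(x^*)=0$,
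$$\alpha^{-1}\Phi^\top g=u+\alpha^{-1}U^\top\beta\,(Uu+e).$$
The block $P_iUQ_j$ vanishes for $i>j$ and otherwise has norm at most $2\eta$. Also $\beta_i/\alpha_j\le2$ for $i\le j$. So $\alpha^{-1}U^\top\beta$ is a $J\times J$ array of blocks of norm at most $4\eta$, and its norm is at most $4\eta J=1/2$. Therefore
$$\tfrac78\|u\|\le\tfrac12\|e\|+\frac{1.5\|g\|}{0.99\,\delta},\qquad\text{which gives}\qquad \|u\|\le\frac{\|v\|+2\|g\|}{\delta}.$$
Hence $\|x-x^*\|\le3(\|v\|+\|g\|)/\delta\le5\|(g,v)\|/\delta$. ∎

### 4.4 Explicit solution

**Lemma 5.** *There is $\xi^*\in\bar{\mathcal P}$ such that*
$$u^*=c+\mu^{-1}G\xi^*,\qquad \xi^*=\mu G'u^*. \tag{4.4}$$
*Moreover, $\|Q_Ju^*\|\ge1$, $\|x^*\|\le2$ and $\|\nabla f(x^*)\|\le\mu_J$.*

*Proof.* Because $\mu_i\le\mu_j$ for $i\le j$, the operator $\mu^{-1}G\mu$ on $\bar{\mathcal P}$ has norm at most $\eta\sqrt J\le1/8$. The system (4.4) is thus a fixed point equation in $u$ with contraction factor $1/64$. It has a solution $(u,\xi)$ with $\|u\|\le64/63$.

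We check that $u$ minimizes (4.3). The isometries have orthogonal ranges, so
$$G^\top\mu^{-1}G=\eta^2\sum_j\mu_j^{-1}P_{\le j},\qquad G'^\top\mu G'=\eta^2\sum_j\mu_jQ_{\ge j}.$$
On $\bar{\mathcal P}$ the first operator equals $\mu^{-1}-\beta^{-1}$. On $\bar{\mathcal Q}$ the second equals $\mu-\alpha$. As $G^\top c=0$, we get $Uu=\beta^{-1}\xi$. Consequently
$$\alpha u+U^\top\beta Uu=\alpha u+(\mu-\alpha)u-G\xi=\mu_Jc,$$
and $u=u^*$.

Since $c\perp\operatorname{ran}T_J$, we have $\|Q_Ju^*\|\ge1$. The other bounds follow from $\|\Phi\|\le3/2$, from $\nabla f(x^*)=(-U^\top\xi^*,-\xi^*,\xi^*,0)$, and from $\|\xi^*\|\le8\mu_J/63$. ∎

### 4.5 Complexity lower bound

**Definition 3.** Consider subspaces $Y_t\subset\mathcal P_0$ and $Y'_t\subset\mathcal Q_{J+1}$ for $t=0,1,\dots$, and set
$$Z_t=Y_t\oplus\bigoplus_{j=1}^J\big(\mathcal E_j\oplus T'_jQ_{\ge j}B'Y'_t\big),\qquad Z'_t=Y'_t\oplus\bigoplus_{j=1}^J\big(\mathcal E'_j\oplus T_jP_{\le j}BY_t\big).$$
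The sequence is *admissible* if $Y_0=Y'_0=\{0\}$ and, at every step,
$$Y_{t+1}=Y_t+\mathbb R\,W^\top\zeta_t,\qquad Y'_{t+1}=Y'_t+\mathbb R\,W'^\top\zeta'_t$$
for some $\zeta_t\in Z_t$ and $\zeta'_t\in Z'_t$. An element of $\mathcal X\times\mathcal Y$ is *known at time $t$* if each of its components lies in $Z_t$ or $Z'_t$.

A finite admissible sequence can always be continued with $\zeta_t=\zeta'_t=0$. The spaces $Z_t,Z'_t$ increase with $t$ and are invariant under the level projections. The definition gives, in turn,
$$WY_{t+1}\subset Z_t,\qquad BY_t\subset Z_t,\qquad GBY_t\subset Z'_t,\qquad G^\top Z'_t\subset Z_t, \tag{4.5}$$
together with the mirror inclusions. For the last one, note that $T_j^\top Q_jZ'_t=P_{\le j}BY_t\subset Z_t$.

**Lemma 6.** *If $(x,y)$ is known at time $t$, then one admissible step makes $(M^\top y,Mx)$ known at time $t+1$.*

*Proof.* For $y=(y_1,y_2,y_3)$,
$$M^\top y=\big(-GBy_1-\delta\bar Qy_2,\ \ By_1,\ \ -\delta y_3,\ \ B'^\top(y_2+G'^\top y_3)\big).$$
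We have $y_1\in Y_t$ and $s\in Y'_t$. By (4.5), all components of $Mx$ and $M^\top y$ already lie in $Z_t$ or $Z'_t$, except possibly $B^\top\zeta$ and $B'^\top\zeta'$. Here $\zeta=p-G^\top u\in Z_t$ and $\zeta'=y_2+G'^\top y_3\in Z'_t$. Since $B^\top\zeta=W^\top\Gamma\zeta-\theta P_0\zeta$, it suffices to take $\zeta_t=\Gamma\zeta$ and $\zeta'_t=\Gamma'\zeta'$. ∎

We pass to arbitrary deterministic methods by the rotation technique of [Nemirovsky 1992]. A *rotation* $O$ is a family of unitary maps, one on each level, with $Oc=c$. It acts componentwise on $\mathcal X$ and $\mathcal Y$ and leaves $f$ invariant. The problem with matrix $O^\top MO$ has solution $O^\top x^*$ and the same constants as (4.1).

**Lemma 7.** *For every deterministic method that knows $f$ and makes at most $N$ matrix calls, there are a rotation $O$ and an admissible sequence such that its output $\tilde x$ on $O^\top MO$ satisfies*
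$$\|\tilde x-O^\top x^*\|\ge\operatorname{dist}(u^*,Z'_{3N}).$$

*Proof.* We build $O$ while the method runs. After $k$ calls, it is defined on each level as an isometry on a finite-dimensional subspace, with image in $Z_{3k}$ or $Z'_{3k}$. Initially only $Oc=c$ is defined.

Given a query $(x,y)$, extend $O$ to its level components. On the levels $1\le j\le J$, send the new orthonormal directions to orthonormal vectors of $\mathcal E_j$ or $\mathcal E'_j$ that are orthogonal to the current image. This is possible because those spaces are infinite-dimensional.

In $\mathcal P_0$ the query has two components, $P_0p$ and $y_1$. In $\mathcal Q_{J+1}$ it has $s$ and $Q_{J+1}y_2$. Send their new directions in the same way into $W^\top\mathcal E_1$ and $W'^\top\mathcal E'_1$, respectively. Two admissible steps then make $(Ox,Oy)$ known.

By Lemma 6, a third step makes $(M^\top Oy,MOx)$ known. Enlarge the image of $O$ by the level components of this pair, choosing new orthonormal preimages. Return the preimages of $MOx$ and $M^\top Oy$ to the method.

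At the end, extend $O$ to the first component $\tilde u\in\bar{\mathcal Q}$ of the output as above, so that $O\tilde u\in Z'_{3N}$. Complete $O$ to a rotation. All answers agree with $O^\top MO$, and $\|\tilde x-O^\top x^*\|\ge\|O\tilde u-u^*\|$. ∎

Fix an admissible sequence. For a subspace $Y\subset Y_t$ with orthonormal basis $(e_i)$, and for $0\le j\le J$, let $V_j(Y)$ be the square root of the Gram determinant of the vectors $P_{\le j}Be_i$. Set $V_j(\{0\})=1$. Define $V'_j$ on subspaces of $Y'_t$ in the same way, using $Q_{\ge j}B'$ for $1\le j\le J+1$. For $1\le j\le J$, put
$$\Lambda_j=\log(V_j/V_{j-1}),\qquad \Lambda'_j=\log(V'_j/V'_{j+1}).$$

**Lemma 8 (Volume budget).** *These quantities are well defined. For $Y\subset Y_t$ and $y\in Y_t\setminus Y$,*
$$\Lambda_j(Y+\mathbb Ry)-\Lambda_j(Y)=\log\frac{\operatorname{dist}(P_{\le j}By,\ P_{\le j}BY)}{\operatorname{dist}(P_{\le j-1}By,\ P_{\le j-1}BY)}\ \ge0 . \tag{4.6}$$
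*Moreover,*
$$\sum_{j=1}^J\Lambda_j(Y_t)\le t\log(1/\theta). \tag{4.7}$$
*The mirror statements hold for $\Lambda'_j$.*

*Proof.* By (4.5), $\Sigma Y_{t+1}\subset P_0Z_t=Y_t$. So $\Sigma$ maps $Y_t$ into itself and is nilpotent there. Taking determinants on $Y_t$ in (4.2) gives
$$V_0(Y_t)=|\det(\Sigma-\theta I)|=\theta^{\dim Y_t},\qquad V_J(Y_t)=|\det(I-\theta\Sigma)|=1 .$$
In particular $P_0B$ is injective on $Y_t$, and hence so is every $P_{\le j}B$. All volumes are therefore positive. The sum in (4.7) telescopes to $\dim Y_t\cdot\log(1/\theta)$, and $\dim Y_t\le t$.

The ratio $V_j/V_{j-1}$ can be computed in any basis. Adding a vector multiplies a volume by the distance of that vector from the span of the others, which gives the equality in (4.6). The ratio of distances is at least $1$ because $P_{\le j-1}$ is a contraction. ∎

**Lemma 9.** *For every admissible sequence and every $t$,*
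$$\operatorname{dist}(u^*,Z'_t)\ge\eta^9\,\theta^{36t/(J-1)} .$$

*Proof.* For $1\le j\le J$, define
$$d_j(t)=\operatorname{dist}(P_{\le j}\xi^*,\,P_{\le j}BY_t),\qquad d'_j(t)=\operatorname{dist}(Q_{\ge j}u^*,\,Q_{\ge j}B'Y'_t).$$
Both are nonincreasing in $t$. Also $d_{j-1}\le d_j$ and $d'_j\le d'_{j-1}$.

*Step 1: the two distances are comparable.* By (4.4) and Definition 3,
$$\operatorname{dist}(Q_ju^*,Q_jZ'_t)=\eta\,d_j(t)/\mu_j,\qquad \operatorname{dist}(P_j\xi^*,P_jZ_t)=\eta\mu_j\,d'_j(t). \tag{4.8}$$
For $j\ge1$, (4.5) gives $P_jBY_{t+1}=P_jWY_{t+1}\subset P_jZ_t$. With the mirror inclusion, this yields
$$d_j(t+1)\ge\eta\mu_j\,d'_j(t),\qquad d'_j(t+1)\ge\eta\,d_j(t)/\mu_j .$$
Monotonicity in $t$ then gives
$$\eta\mu_jd'_j(t)\le d_j(t)\le\eta^{-1}\mu_jd'_j(t),\qquad d_j(t+1)\ge\eta^2d_j(t). \tag{4.9}$$
By Lemma 5, $d'_j(0)\ge1$. Hence $d_j(0)\ge\eta\mu_j$, and all the distances are positive.

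*Step 2: progress costs volume.* Fix $j\ge2$, and write $A_j(t)=\Lambda_j(Y_t)+\Lambda'_{j-1}(Y'_t)$. We claim that for $t<t'$,
$$d_j(t')\le\eta^7d_j(t)\quad\Longrightarrow\quad A_j(t')-A_j(t)\ge\tfrac12\log(1/\eta). \tag{4.10}$$
Since $\mu_{j-1}=\eta^4\mu_j$, (4.9) gives at all times
$$\frac{d_{j-1}}{d_j}\cdot\frac{d'_j}{d'_{j-1}}\le\eta^2,\qquad \frac{\eta\,d_j}{\mu_j}\le d'_{j-1}\le\frac{\eta^{-5}d_j}{\mu_j}. \tag{4.11}$$
So at time $t$ at least one of the two ratios on the left is at most $\eta$.

Suppose first that $d_{j-1}(t)\le\eta d_j(t)$. Choose $y\in Y_{t'}$ with $\|P_{\le j}(By-\xi^*)\|\le\eta d_j(t)$. Then $y\notin Y_t$. In (4.6) with $Y=Y_t$, the numerator is at least $(1-\eta)d_j(t)$ and the denominator is at most $2\eta d_j(t)$. Thus $\Lambda_j$ grows by at least
$$\log\frac{1-\eta}{2\eta}\ge\tfrac12\log\frac1\eta .$$

Otherwise $d'_j(t)\le\eta d'_{j-1}(t)$. The second part of (4.11) and the hypothesis of (4.10) give $d'_{j-1}(t')\le\eta d'_{j-1}(t)$. The mirror argument shows that $\Lambda'_{j-1}$ grows by at least the same amount. Neither quantity ever decreases, so (4.10) holds.

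*Step 3: some level receives little volume.* Fix $t$. By (4.7) and its mirror, some $j\in\{2,\dots,J\}$ satisfies
$$A_j(t)\le\frac{2t}{J-1}\log\frac1\theta .$$
Divide time into phases, each ending as soon as $d_j$ is at most $\eta^7$ times its value at the start of the phase. By (4.9), at the end of a phase $d_j$ is still at least $\eta^9$ times that value.

Let $m$ phases be complete at time $t$. Then (4.10) gives $\eta^m\ge\theta^{4t/(J-1)}$. Also
$$d_j(t)\ge\eta^{9m+7}d_j(0)\ge\eta^{9m+8}\mu_j .$$
By (4.8), $\operatorname{dist}(u^*,Z'_t)\ge\eta^{9m+9}$, and the lemma follows. ∎

**Theorem 2 (Lower bound).** *Let $S\kappa\ge30$ and $L\kappa\ge10^6$. Let $J$ be the largest integer with $15(8J)^{4(J-1)}\le L\kappa$. There is a convex quadratic $f$ on $\ell^2$ with the following property. For every $N$ and every deterministic method that knows $f$ and makes at most $N$ matrix calls, there is $M$ such that $(f,M,0)\in\mathcal F(L,S,\kappa)$ and the output satisfies*
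$$\|\tilde x-x^*\|\ \ge\ \frac{R}{2\,(8J)^{9}}\,\exp\Big(-\frac{3240\,N}{(J-1)\,S\kappa}\Big).$$
*In particular, for $\varepsilon\le(2\log L\kappa)^{-18}$,*
$$\mathcal C(\varepsilon)=\Omega\Big(S\kappa\,\frac{\log L\kappa}{\log\log L\kappa}\,\log\frac1\varepsilon\Big).$$

*Proof.* We have $J\ge2$ because $15\cdot16^4<10^6$. Take $\delta=15/(S\kappa)$ in (4.1), and multiply $f$ and $M$ by $S/3$. This does not change the solution. By Lemma 4, the problem and all its rotations lie in $\mathcal F(L,S,\kappa)$. By Lemma 5, $\|\nabla f(x^*)\|\le L$ and $R\le2$.

Lemmas 7 and 9 give a rotation for which the error is at least
$$\eta^9\theta^{108N/(J-1)}\ \ge\ (8J)^{-9}\exp\Big(-\frac{3240\,N}{(J-1)S\kappa}\Big), \tag{4.12}$$
where we used $\theta\ge e^{-2\delta}$. This proves the first statement.

The definition of $J$ gives $8J\le1.5\log L\kappa$. The assumption on $\varepsilon$ therefore implies $\sqrt\varepsilon\le(8J)^{-9}/2$. An $\varepsilon$-solution then requires
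$$N\ge\frac{(J-1)\,S\kappa}{6480}\log\frac1\varepsilon .$$
Maximality of $J$ gives $J-1=\Omega(\log L\kappa/\log\log L\kappa)$. ∎

### 4.6 Comparisons and discussion

Theorems 1 and 2 together prove (1.2). The lower bound exceeds the cost $O(S\kappa)$ per digit under (2.1) by an unbounded factor. The upper bound replaces the factor $\sqrt{L\kappa}$ of Example 1 by a logarithm. For $L\kappa\ge2$, its gradient count matches the classical lower bound [Nesterov 2018, Section 2.1.4], since the class contains the unconstrained $1/\kappa$-strongly convex problems.

The extension to nonsmooth objectives is one of the directions proposed in [Report]. Under (2.2), the worst-case rate is then no longer linear.

**Corollary 1.** *Let $S\kappa\ge30$, and let $\varepsilon$ be smaller than an absolute constant. Consider the problems (1.1) in $\ell^2$ with $f$ closed, proper and convex, $\|M\|\le S$, property (2.2) for every subgradient, and a KKT pair with $\|x^*\|,\|y^*\|\le1$. Allow free access to $f$ and its proximity operator. The deterministic worst-case number of matrix calls needed to reach $\|x-x^*\|\le\varepsilon$ is*
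$$\Omega\Big(S\kappa\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\qquad\text{and}\qquad O\big(S\kappa\log^2(1/\varepsilon)\big).$$

*Proof.* For the upper bound, start at $x=0$. For $i=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, run a sweep of length $i$ from the current primal point and $y_0=0$. Lemma 2 applies with $D=2^{1-i}$. With FISTA, each step of a sweep costs $O(S\kappa)$ matrix calls.

For the lower bound, use the instance of Theorem 2 with $L\kappa=\varepsilon^{-1/2}$. It has $\|x^*\|\le2$, and by Lemma 1 a multiplier of norm at most $\varepsilon^{-1/2}$. Multiply the linear term of $f$ by $\sqrt\varepsilon$. This preserves (2.2) and multiplies both the KKT pair and the bound (4.12) by $\sqrt\varepsilon$.

The problem now lies in the stated class. Accuracy $\varepsilon$ requires $N=\Omega(JS\kappa\log(1/\varepsilon))$, and $J$ is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. ∎

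## 5 Conclusions

For deterministic methods in $\ell^2$, primal subregularity does not give the same linear rate as subregularity of the pair. In the range of (1.2), dropping control of the multiplier multiplies the worst-case number of matrix calls by $\log L\kappa$, up to a factor $\log\log L\kappa$. The loss already occurs for a known quadratic objective.

Three questions remain open:

- Which side of (1.2) is sharp? Our loss comes from the choice $\eta=1/(8J)$, which keeps the coupling of $J$ levels bounded.
- Does Theorem 2 hold for randomized methods?
- Does Theorem 1 extend to problems with several primal solutions?

## Bibliography

[Report] The source report on lower and upper complexity bounds for affinely constrained convex optimization under metric subregularity.

Allen-Zhu, Z. and E. Hazan (2016). "Optimal black-box reductions between optimization objectives". In: *NeurIPS*.

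Applegate, D., O. Hinder, H. Lu, and M. Lubin (2023). "Faster first-order primal-dual methods for linear programming using restarts and sharpness". In: *Math. Program.* 201.

Beck, A. and M. Teboulle (2009). "A fast iterative shrinkage-thresholding algorithm for linear inverse problems". In: *SIAM J. Imaging Sci.* 2.

Cole, R., C. Hertrich, Y. Tao, and L. A. Végh (2023). "A first order method for linear programming parameterized by circuit imbalance". arXiv:2311.01959.

Cui, Y., D. Sun, and K.-C. Toh (2019). "On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming". In: *Math. Program.* 178.

Dereziński, M., E. N. Epperly, and R. A. Meyer (2026). "The matrix-vector complexity of $Ax=b$". arXiv:2602.04842.

Fercoq, O. (2023). "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient". In: *Open J. Math. Optim.* 4.

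Lan, G. and Y. Ouyang (2016). "Accelerated gradient sliding for structured convex optimization". arXiv:1609.04905.

Li, J. and Q. Li (2026). "Primal-dual error bounds and KKT metric subregularity in convex composite optimization". arXiv:2610.08587.

Lieder, F. (2021). "On the convergence rate of the Halpern-iteration". In: *Optim. Lett.* 15.

Lu, H. and J. Yang (2024). "Restarted Halpern PDHG for linear programming". arXiv:2407.16144.

Nemirovsky, A. S. (1992). "Information-based complexity of linear operator equations". In: *J. Complexity* 8.

Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

Ouyang, Y. and Y. Xu (2021). "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems". In: *Math. Program.* 185.

Rockafellar, R. T. (1976). "Augmented Lagrangians and applications of the proximal point algorithm in convex programming". In: *Math. Oper. Res.* 1.

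Salim, A., L. Condat, D. Kovalev, and P. Richtárik (2022). "An optimal algorithm for strongly convex minimization under affine constraints". In: *AISTATS*. arXiv:2102.11079.

Vavasis, S. A. and Y. Ye (1996). "A primal-dual interior point method whose running time depends only on the constraint matrix". In: *Math. Program.* 74.
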